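# Tensorizing codivergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The codivergences $R_\alpha$ of Derumigny and Schmidt-Hieber, which include the $\chi^2$- and the Hellinger codivergence, are invariant under sufficient statistics, have positive semi-definite divergence matrices, and obey a product rule for independent observations. We determine all codivergences on finite sample spaces with these three properties. The real-valued ones are exactly $\exp(\gamma V_{\log})\prod_i(1+R_{\alpha_i})-1$, where $V_{\log}$ is the covariance of the two log-likelihood ratios, $\gamma\ge0$ and $\sum_i\alpha_i^2<\infty$. The parameters are unique. If the value $+\infty$ is permitted, the only new factors come from conjugate pairs of complex exponents. We assume no functional form, and no continuity beyond the local expansion that defines a codivergence. It follows that $V_{\log}$ is, up to scaling, the only invariant additive codivergence with positive semi-definite divergence matrices.

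## 1 Introduction

Information geometry often singles out a quantity by the operations it should respect. The classical instance is Chentsov's theorem [5]: on finite sample spaces, invariance under sufficient statistics determines the Fisher metric up to a constant. Derumigny and Schmidt-Hieber [7] introduced codivergences $D(P_0|P_1,P_2)$, which extend such a local inner product to measures $P_1,P_2$ far from the reference measure $P_0$. They construct two codivergences for each sufficiently regular function $\phi$, all of which reduce locally to multiples of the Fisher metric. The power functions $\phi(x)=x^\alpha$ stand out for a global reason. They yield codivergences $R_\alpha$ whose divergence matrices are positive semi-definite and for which $1+R_\alpha$ is multiplicative on product measures.

In this article, we ask which other invariant codivergences combine these two properties. For real-valued codivergences on finite sample spaces, the answer is
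$$
1+D=\exp(\gamma V_{\log})\prod_i(1+R_{\alpha_i}),\qquad \gamma\ge0,\quad \sum_i\alpha_i^2<\infty .
$$
Each power function enters with an integer multiplicity, and only the logarithm can carry an arbitrary weight.

Both properties matter in statistical lower bounds such as those of [8]. There, divergence matrices play the role of covariance matrices, and the product rule makes them computable for independent observations. Our result lists the invariant codivergences that offer both features.

The closest earlier results characterize divergences that behave well under products. Mu, Pomatto, Strack and Tamuz [13] show that additive divergences satisfying the data-processing inequality and a finiteness condition are mixtures of Rényi divergences. For several distributions, see [10, 1] and the references therein. These theorems do not apply here, since $\log(1+D)$ can take both signs and is therefore not monotone under data processing. They also allow arbitrary mixing weights. Cruz, Calmon and Yu [6] determine all tensorizable $f$-divergences, starting from the integral form of an $f$-divergence. Mattner [12] characterizes cumulants by additivity and continuity.

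Our proof borrows two ideas. Deriving a power series from positivity of matrices of all sizes goes back to Schoenberg [16]; see [15] for a recent use with mutual information matrices. The recursion (R) below is the Frobenius recursion studied by Buchstaber and Rees [4], and its generating function (4.2) was used by Khudaverdian and Voronov [11]. The Buchstaber–Rees theorem assumes that the recursion terminates. We replace termination by positivity, which produces infinite products and the exponential factor. The answer resembles Thoma's description of the characters of the infinite symmetric group [17], although we do not use that theorem.

Section 2 states the classification. Section 3 expands a codivergence around independent likelihood ratios, and Section 4 proves a structure theorem for the coefficients of this expansion. The product formula is derived in Section 5. Section 6 contains a version of Bernstein's theorem, and the remaining verifications are in the appendix.

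*Notation:* We write $\mathcal L(X)$ for the law of $X$, $\delta_x$ for a point mass and $*$ for convolution. For symmetric matrices, $A\succeq B$ means that $A-B$ is positive semi-definite.

## 2 Tensorizing codivergences

### 2.1 Framework and definition

For a finite non-empty set $\Omega$, let $\mathcal X_\Omega$ be the set of probability measures with full support on $\Omega$. We use [7, Definition 2.2] with the largest possible bilinear expansion domain.

**Definition 2.1.** A *codivergence* $D$ assigns to every finite $\Omega$ a map $\mathcal X_\Omega^3\to\mathbb R\cup\{+\infty\}$ such that

1. $D(P_0|P_1,P_2)=D(P_0|P_2,P_1)$;
2. $D(P_0|P,P)\ge0$, with equality if $P=P_0$;
3. for each $P_0$ there is a bilinear form $b_{P_0}$ on the signed measures of total mass zero such that, as $(s,t)\to(0,0)$,
$$D(P_0|P_0+t\mu,P_0+s\tilde\mu)=ts\,b_{P_0}(\mu,\tilde\mu)+o(t^2+s^2).$$

We call $(P_0,P_1,\dots,P_M)$ *admissible* if $D(P_0|P_j,P_j)<\infty$ for all $j$. Throughout, $f_j:=dP_j/dP_0$.

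**Definition 2.2.** We consider the following properties of a codivergence $D$.

**(I)** *Invariance.* If $T:\Omega\to\Omega'$ is onto and $f_1,f_2$ are functions of $T$, then the image measures satisfy $D(TP_0|TP_1,TP_2)=D(P_0|P_1,P_2)$.

**(G)** *Gram property.* For every $M$ and every admissible tuple, the divergence matrix $[D(P_0|P_j,P_k)]_{1\le j,k\le M}$ is finite and positive semi-definite.

**(T)** *Tensorization.* For any two admissible triples,
$$1+D(P_0\otimes P_0'|P_1\otimes P_1',P_2\otimes P_2')=\big(1+D(P_0|P_1,P_2)\big)\big(1+D(P_0'|P_1',P_2')\big).$$

### 2.2 Examples

For $z\in\mathbb C$, set
$$
R_z(P_0|P_1,P_2):=\frac{E_{P_0}[f_1^{z}f_2^{\bar z}]}{E_{P_0}[f_1^{z}]\,E_{P_0}[f_2^{\bar z}]}-1,
\qquad
V_{\log}(P_0|P_1,P_2):=\operatorname{Cov}_{P_0}(\log f_1,\log f_2).
$$
For real $z=\alpha$, the first expression is the correlation-type codivergence $R_\alpha$ of [7], and its product rule is [7, Proposition 2.6].

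A *parameter* is a pair $(\gamma,\mathbf z)$, where $\gamma\ge0$ and $\mathbf z=\{z_i\}$ is an at most countable multiset of non-zero complex numbers. We require that $\mathbf z$ is invariant under conjugation and that $\sum_i|z_i|^2<\infty$. Define
$$
D_{\gamma,\mathbf z}:=\exp(\gamma V_{\log})\prod_i(1+R_{z_i})-1, \tag{2.1}
$$
with the value $+\infty$ whenever the denominator of some $R_{z_i}$ vanishes. The next statement is proved in Appendix A.1.

**Proposition 2.3.** *For every parameter, $D_{\gamma,\mathbf z}$ is a codivergence satisfying (I), (G) and (T). Its bilinear form is the Fisher metric multiplied by $\gamma+\sum_i|z_i|^2$.*

| codivergence | $\gamma$ | $\mathbf z$ | multiple of the Fisher metric |
|---|---|---|---|
| $\chi^2$-codivergence | $0$ | $\{1\}$ | $1$ |
| Hellinger codivergence | $0$ | $\{1/2\}$ | $1/4$ |
| $(1+R_\alpha)^n-1$ | $0$ | $n$ copies of $\alpha$ | $n\alpha^2$ |
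| $\exp(V_{\log})-1$ | $1$ | empty | $1$ |
| $\lvert 1+R_z\rvert^2-1$ | $0$ | $\{z,\bar z\}$ | $2\lvert z\rvert^2$ |

*Table 1: Some members of the family (2.1).*

### 2.3 The classification

**Theorem 2.4.** *Let $D$ be a codivergence satisfying (I), (G) and (T). Then there is exactly one parameter $(\gamma,\mathbf z)$ such that $D=D_{\gamma,\mathbf z}$ on all triples that are admissible for $D$.*

The following two consequences are proved in Appendix A.2.

**Corollary 2.5.** *The real-valued codivergences satisfying (I), (G) and (T) are exactly the $D_{\gamma,\mathbf z}$ for which all $z_i$ are real.*

**Corollary 2.6.** *Suppose that a codivergence $D$ satisfies (I) and (G) and is additive on products of admissible triples. Then, for some $\gamma\ge0$, we have $D=\gamma V_{\log}$ on all admissible triples.*

Since $R_\alpha=\alpha^2V_{\log}+O(\alpha^3)$, we have $(1+R_{\sqrt{\gamma/n}})^n\to\exp(\gamma V_{\log})$. Thus the codivergences $R_\alpha$ generate all real-valued solutions through products and pointwise limits.

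If the bilinear form is normalized to be the Fisher metric, a real-valued solution is described by the squares of its positive exponents and the squares of its negative exponents. These form two non-increasing sequences of total sum at most one, that is, a point of Thoma's simplex [17].

None of the assumptions can be omitted.

* The codivergence $2\chi^2$ satisfies (I) and (G), but not (T).
* Let $U$ be uniform on $\Omega$. Then $\exp(\operatorname{Cov}_U(\log f_1,\log f_2))-1$ satisfies (G) and (T), but not (I).
* The limit of $R_\alpha$ as $\alpha\to\infty$ satisfies everything except the expansion in Definition 2.1.
* Property (G) is needed for matrices of unbounded size. By [9, Theorem 2.4], if $A\succeq B\succeq0$ are $M\times M$ matrices with non-negative entries and $c\ge M-1$, then their entrywise $c$-th powers are ordered in the same way. Taking for $B$ the matrix of ones shows that $(1+\chi^2)^c-1$ satisfies (G) up to size $M$. It also satisfies (I) and (T). For non-integer $c$ it is not of the form (2.1), as the measure in (5.4) would be $c\delta_1$.

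For real exponents, (2.1) makes sense on any measurable space if $\log f_1$ and $\log f_2$ are bounded. By martingale convergence and dominated convergence, it is the limit of its values on increasing finite partitions that generate $\sigma(f_1,f_2)$. Corollary 2.5 therefore also determines, on such triples, every codivergence that has this approximation property.

## 3 Divergence matrices near independence

In Sections 3 and 5, $D$ satisfies (I), (G) and (T). All random variables take finitely many values, and all measures on $\mathbb R$ and $\mathbb R^2$ have finite support.

### 3.1 A power series expansion

For a random variable $X$ on $(\Omega,P_0)$, let $P_0^X$ have $P_0$-density $e^X/E_{P_0}[e^X]$. By (I) with $T=(X,Y)$, the quantity
$$\Lambda(\pi):=1+D(P_0|P_0^X,P_0^Y)$$
depends only on $\pi=\mathcal L(X,Y)$. Let $\mathcal S$ be the set of laws $\mathcal L(X)$ with $\Lambda(\mathcal L(X,X))<\infty$. It contains $\delta_0$ and, by (T), is closed under convolution. Let $\Pi$ be the set of laws on $\mathbb R^2$ with both marginals in $\mathcal S$.

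By (G), the matrix $[\Lambda(\mathcal L(X_i,X_j))]_{i,j}$ is positive semi-definite whenever all $X_i$ have laws in $\mathcal S$. Moreover,
$$
\Lambda(\pi*\pi')=\Lambda(\pi)\Lambda(\pi'),\qquad \Lambda(a\otimes b)=1\qquad(\pi,\pi'\in\Pi,\ a,b\in\mathcal S). \tag{3.1}
$$
The first identity is (T). For the second, (G) and $D(P_0|P_0,P_0)=0$ give $D(P_0|P,P_0)=0$ for admissible $(P_0,P)$. Hence $\Lambda(a\otimes\delta_0)=\Lambda(\delta_0\otimes b)=1$, and $a\otimes b$ is the convolution of these two laws.

**Lemma 3.1.** *Let $a_1,\dots,a_M\in\mathcal S$. For $k=1,\dots,K$, let $(\eta_1^k,\dots,\eta_M^k)$ be a random tuple of probability measures with $E\eta_i^k=a_i$. Put $\sigma_{ij}^k:=E[\eta_i^k\otimes\eta_j^k]-a_i\otimes a_j$ and*
$$L(w):=\Big[\Lambda\Big(a_i\otimes a_j+\sum_kw_k\sigma_{ij}^k\Big)\Big]_{i,j}.$$
*Then $L$ is non-decreasing for $\succeq$ in each variable on $[0,1/K]^K$. On $[0,1/K)^K$, it is the sum of a power series with positive semi-definite coefficients.*

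*Proof.* We first show that $L(w)\succeq0$ whenever $w_k\ge0$ and $\sum_kw_k\le1$. Select the $k$-th random tuple with probability $w_k$, and the tuple $(a_1,\dots,a_M)$ with the remaining probability. Given the resulting measures $(\eta_1,\dots,\eta_M)$, draw independent variables $X_{i\ell}\sim\eta_i$ for $i\le M$ and $\ell\le m$.

Each $X_{i\ell}$ has law $a_i$. If $(i,\ell)\ne(j,\ell')$, then $(X_{i\ell},X_{j\ell'})$ has law $a_i\otimes a_j+\sum_kw_k\sigma^k_{ij}$. Testing the $\Lambda$-matrix of these $mM$ variables against the coefficients $c_i/m$ gives $c^\top L(w)c+O(1/m)\ge0$. Now let $m\to\infty$.

Next we show that all forward differences of $L$ are positive semi-definite. Consider increments $h_1\mathbf e_{k_1},\dots,h_n\mathbf e_{k_n}$ in coordinate directions, with $h_\ell>0$. Enlarge the index set to the pairs $(i,S)$ with $S\subset\{1,\dots,n\}$. Keep the $K$ given tuples, ignoring $S$. Add $n$ tuples with weights $h_\ell$, where the $(i,S)$-component of the $\ell$-th tuple is $\eta_i^{k_\ell}$ if $\ell\in S$ and $a_i$ otherwise. By the first part, the matrix with entries
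$$L_{ij}\Big(w+\sum_{\ell\in S\cap S'}h_\ell\mathbf e_{k_\ell}\Big),$$
indexed by $(i,S)$ and $(j,S')$, is positive semi-definite. Test it against $c_i(-1)^{|S|}$. Since $\sum_{S\cap S'=J}(-1)^{|S|+|S'|}=(-1)^{n-|J|}$ for every $J$, we get
$$c^\top\Delta_{h_1\mathbf e_{k_1}}\cdots\Delta_{h_n\mathbf e_{k_n}}L(w)\,c\ge0 .$$
The case $n=1$ is the monotonicity, and Lemma 6.1 gives the power series. ∎

### 3.2 An algebra of Laplace transforms

For a real signed measure $q$ on $\mathbb R$, write $\hat q(\zeta):=\sum_xq(\{x\})e^{\zeta x}$, and similarly on $\mathbb R^2$. Define
$$
\mathcal A:=\{\hat q/\hat a:\ a\in\mathcal S,\ \operatorname{supp}q\subset\operatorname{supp}a\},\qquad \mathcal A_0:=\{r\in\mathcal A: r(0)=0\}.
$$
As $\mathcal S$ is closed under convolution, $\mathcal A$ is a real algebra of meromorphic functions in which finitely many elements always have a common denominator. We regard the algebraic tensor product $\mathcal B:=\mathcal A_0\otimes\mathcal A_0$ as an algebra of functions of two variables.

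For $\pi\in\Pi$ with marginals $a,b$, set
$$u_\pi(\zeta,\omega):=\frac{\hat\pi(\zeta,\omega)}{\hat a(\zeta)\hat b(\omega)}-1 .$$
This function lies in $\mathcal B$, because $\pi-a\otimes b=\sum_{x,y}\pi(\{(x,y)\})(\delta_x-a)\otimes(\delta_y-b)$.

If $u_\pi=u_{\pi'}$ and $\pi'$ has marginals $a',b'$, then $\pi*(a'\otimes b')=\pi'*(a\otimes b)$. By (3.1), this gives $\Lambda(\pi)=\Lambda(\pi')$. Hence $\lambda(u_\pi):=\Lambda(\pi)$ defines a function on a subset of $\mathcal B$. For $u,v$ in its domain,
$$
\lambda(0)=1,\qquad\lambda(u+v+uv)=\lambda(u)\lambda(v). \tag{3.2}
$$

**Proposition 3.2.** *In each finite-dimensional subspace of $\mathcal B$, the function $\lambda$ is defined and real analytic near $0$. Let $\Phi_n$ be its $n$-th derivative at $0$, viewed as a symmetric $n$-linear form on $\mathcal B$, and let $Q:=\Phi_1$. Then the following hold.*

**(P)** *For all $r_i^k\in\mathcal A_0$, the matrix $[\Phi_n(r_i^1\otimes r_j^1,\dots,r_i^n\otimes r_j^n)]_{i,j}$ is symmetric and positive semi-definite.*

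**(R)** *For all $u_1,\dots,u_n,v\in\mathcal B$,*
$$\Phi_{n+1}(u_1,\dots,u_n,v)=Q(v)\Phi_n(u_1,\dots,u_n)-\sum_{k=1}^n\Phi_n(u_1,\dots,u_kv,\dots,u_n).$$

*Proof.* Write finitely many $r_i^k\in\mathcal A_0$ as $\hat q_i^k/\hat a$. Let $\xi$ be a uniform random sign. For small $\varepsilon>0$, the measures $\eta_i^k:=a+\varepsilon\xi q_i^k$ are probability measures, and $\sigma_{ij}^k=\varepsilon^2q_i^k\otimes q_j^k$. By Lemma 3.1,
$$\Big[\lambda\Big(\sum_kw_k\,r_i^k\otimes r_j^k\Big)\Big]_{i,j} \tag{3.3}$$
is defined for small $w\ge0$ and is a power series in $w$ with positive semi-definite coefficients.

Apply this with $M=2$ to the $2K$ pairs $(r_k,s_k)$ and $(r_k,-s_k)$. The off-diagonal entry shows that $\lambda(\sum_k(w_k-w_k')r_k\otimes s_k)$ equals an absolutely convergent power series $H(w,w')$ for small $w,w'\ge0$. The identities $(\partial_{w_k}+\partial_{w'_k})H=0$ hold for positive arguments, hence near the origin. Thus $H(w,w')=H(w-w',0)$. Therefore $\lambda(\sum_ky_k\,r_k\otimes s_k)=H(y,0)$ for all small $y\in\mathbb R^K$, which proves analyticity.

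The matrix in (P) is the coefficient of $w_1\cdots w_n$ in (3.3). To obtain (R), apply (3.2) to $\sum_kw_ku_k$ and $tv$, and compare the coefficients of $tw_1\cdots w_n$. ∎

## 4 A structure theorem for the coefficients

This section uses only (P) and (R).

**Theorem 4.1.** *Let $\mathcal A_0$ be a commutative real algebra, not necessarily unital. Let $\Phi_n$ be symmetric $n$-linear forms on $\mathcal A_0\otimes\mathcal A_0$ that satisfy (P) and (R), with $\Phi_0=1$ and $Q=\Phi_1$. Then there exist*

* *a family of non-zero algebra homomorphisms $\psi_p:\mathcal A_0\to\mathbb C$,*
* *positive integers $N_p$,*
* *a linear map $\partial$ from $\mathcal A_0$ to a Hilbert space that vanishes on all products,*

*such that*
$$
Q(r\otimes s)=\sum_pN_p\,\psi_p(r)\overline{\psi_p(s)}+\langle\partial r,\partial s\rangle. \tag{4.1}
$$
*Moreover, for each $u\in\mathcal A_0\otimes\mathcal A_0$ and all small $t$,*
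$$
\sum_{n\ge0}\frac{t^n}{n!}\Phi_n(u,\dots,u)=\exp\Big(\sum_{n\ge1}\frac{(-1)^{n-1}}{n}t^nQ(u^n)\Big). \tag{4.2}
$$

We will complete $\mathcal A_0$ to an algebra on a Hilbert space and split it orthogonally into a semisimple part and a radical. A splitting of this type, under a different hypothesis, appears in [14].

Complexify $\mathcal A_0$ and the forms $\Phi_n$. By (P),
$$H_n(r_1\otimes\dots\otimes r_n,\ s_1\otimes\dots\otimes s_n):=\Phi_n(r_1\otimes\bar s_1,\dots,r_n\otimes\bar s_n)$$
defines a positive semi-definite Hermitian form on the $n$-th tensor power. Write $\langle r,s\rangle:=H_1(r,s)$, with seminorm $\|\cdot\|$. If $m_k$ multiplies the last tensor factor into the $k$-th one, then (R) says
$$H_{n+1}(\xi,\xi)=(H_n\otimes H_1)(\xi,\xi)-\sum_{k=1}^nH_n(m_k\xi,m_k\xi).$$
The case $n=1$ gives $\|rs\|\le\|r\|\|s\|$. Induction gives $H_n\le H_1^{\otimes n}$, so that by the Cauchy–Schwarz inequality
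$$|\Phi_n(r_1\otimes\bar s_1,\dots,r_n\otimes\bar s_n)|\le\prod_k\|r_k\|\|s_k\|.$$

Factor out the elements of seminorm zero and complete. The result $W$ is both a complex Hilbert space and a commutative Banach algebra. Conjugation is isometric, since $Q(r\otimes s)=Q(s\otimes r)$. By continuity, the forms $\Phi_n$ extend to the algebraic tensor product $W\otimes W$, and (R) and the positivity of $H_n$ persist.

Equip $W\otimes W$ with the projective norm $\|u\|_\wedge:=\inf\{\sum_k\|r_k\|\|s_k\|:u=\sum_kr_k\otimes s_k\}$, which is submultiplicative. Define
$$F(u):=\sum_{n\ge0}\frac{\Phi_n(u,\dots,u)}{n!},\qquad G(u;v):=\sum_{n\ge0}\frac{\Phi_{n+1}(u,\dots,u,v)}{n!}.$$
The function $F$ is entire on finite-dimensional subspaces. The preceding bound and (R) yield
$$
|F(u)|\le e^{\|u\|_\wedge},\qquad |G(u;v)|\le e^{\|u\|_\wedge}\|v\|_\wedge,\qquad G(u;v+uv)=Q(v)F(u). \tag{4.3}
$$

For $v=\sum_{j<m}(-t)^ju^{j+1}$ we have $v+tuv=u-(-t)^mu^{m+1}$. Apply (4.3) to $tu$ and $v$, and let $m\to\infty$. For $|t|\|u\|_\wedge<1$, this gives
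$$\frac{d}{dt}F(tu)=G(tu;u)=F(tu)\sum_{j\ge0}(-t)^jQ(u^{j+1}),$$
which proves (4.2) on $W\otimes W$. By (4.2) and analytic continuation,
$$F(u+v)=F(u)F(v)\qquad\text{if }uv=0. \tag{4.4}$$
Expanding $\Phi_n$ multilinearly and using the positivity of $H_n$, we also get
$$1\le F(r\otimes\bar r)\le F(r\otimes\bar r+s\otimes\bar s). \tag{4.5}$$

An element $y$ is called quasi-nilpotent if $\|y^n\|^{1/n}\to0$.

**Lemma 4.2.** *Let $y\in W$ and let $p\in W$ be a non-zero idempotent.*

(a) *If $y$ is quasi-nilpotent, then $y^2=0$.*

(b) *The number $N:=\|p\|^2$ is a positive integer.*

(c) *If $y$ is quasi-nilpotent and $py=y$, then $y=0$.*

(d) *If $py=0$, then $\langle p,y\rangle=0$.*

*Proof.* Put $u:=p\otimes\bar p$ and $v:=y\otimes\bar y$.

(a) The series $g(t)=\sum_n(-1)^{n-1}t^n\|y^n\|^2/n$ is entire, and $F(tv)=e^{g(t)}$. By (4.3), $\operatorname{Re}g(t)\le|t|\|y\|^2$. The Borel–Carathéodory inequality shows that $g$ has degree at most one. Hence $\|y^2\|=0$.

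(b) By (4.2), the entire function $F(tu)$ equals $(1+t)^N$ near $0$. Since $N>0$, this forces $N$ to be a positive integer.

(c) We have $uv=v$, and $v^2=0$ by (a). For small $s,t$, (4.2) gives
$$F(tu+sv)=(1+t)^N\exp\Big(\frac{s\|y\|^2}{1+t}\Big).$$
Fix a small $s\ne0$. The left side is entire in $t$, whereas the right side has an essential singularity at $-1$ unless $y=0$.

(d) Let $g(s):=F(s\,p\otimes\bar y)$ for $s\in\mathbb C$. As the forms $H_n$ are Hermitian, $F(\bar s\,y\otimes\bar p)=\overline{g(s)}$. The four terms in
$$(sp+y)\otimes\overline{(sp+y)}=|s|^2u+s\,p\otimes\bar y+\bar s\,y\otimes\bar p+v$$
have pairwise zero products. Adding $(sp-y)\otimes\overline{(sp-y)}$ gives $2|s|^2u+2v$. Thus (4.4) and (4.5) imply
$$(1+|s|^2)^N|g(s)|^2F(v)\le(1+2|s|^2)^NF(2v).$$
Since $F(v)\ge1$, the entire function $g$ is bounded, hence constant. Therefore $\langle p,y\rangle=g'(0)=0$. ∎

The next proof uses two standard facts on complex Banach algebras [3], with spectra taken in the unitization. First, if $\theta$ is a boundary point of the spectrum of $r$, then $(r-\theta)x_k\to0$ for some elements $x_k$ of norm one. Second, if $\theta\neq0$ is an isolated point of the spectrum, the holomorphic functional calculus gives a non-zero idempotent $p\in rW$ such that $(r-\theta)p$ is quasi-nilpotent.

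**Lemma 4.3.** *If $r\in W$ is not quasi-nilpotent, then there are $\theta\ne0$ and a non-zero idempotent $p\in rW$ with $rp=\theta p$.*

*Proof.* Fix $\varepsilon>0$. Let $\theta$ be a boundary point of the spectrum with $|\theta|\ge\varepsilon$, and choose $x_k$ as above. The scalar parts of the $x_k$ tend to zero, so we may take $x_k\in W$. Put
$$u:=-|\theta|^{-2}\,r\otimes\bar r,\qquad v_k:=x_k\otimes\bar x_k.$$
Then $Q(v_k)=1$ and $\|v_k+uv_k\|_\wedge\to0$. By (4.3), $F(u)=0$. The entire function $t\mapsto F(t\,r\otimes\bar r)$ equals one at the origin, so it has finitely many zeros in $[-\varepsilon^{-2},0]$. This leaves finitely many possible values for $|\theta|$.

Let $c:=1/(2\|r\|)$. The same vectors satisfy $(r+cr^2-\theta-c\theta^2)x_k\to0$, and $|\theta+c\theta^2|\ge\varepsilon/2$. Applying the argument to $r+cr^2$ leaves finitely many values for $|\theta||1+c\theta|$, hence for $|\theta+1/c|$. Two circles with different centers meet in at most two points. So there are only finitely many boundary points with $|\theta|\ge\varepsilon$.

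A compact planar set with countable boundary has empty interior. The spectrum therefore equals its boundary, and all its non-zero points are isolated. By assumption there is such a point $\theta$. For the associated idempotent $p$, Lemma 4.2(c) gives $(r-\theta)p=0$. ∎

*Proof of Theorem 4.1.* Call a non-zero idempotent $p$ minimal if $0$ and $p$ are the only idempotents in $pW$. If $p'$ is a further idempotent in $pW$, then $\|p\|^2=\|p'\|^2+\|p-p'\|^2$ by Lemma 4.2(d). Induction on the integer $\|p\|^2$ shows that every idempotent is a finite sum of minimal ones.

Let $p$ be minimal and $r\in W$. If $rp$ is quasi-nilpotent, it vanishes by Lemma 4.2(c). Otherwise, Lemma 4.3 applied to $rp$ shows that $rp$ is a multiple of $p$. Thus
$$rp=\psi_p(r)p$$
for a continuous non-zero homomorphism $\psi_p$. It is non-zero on $\mathcal A_0$, whose complex span is dense.

Put $N_p:=\|p\|^2$. Lemma 4.2(d), applied to $r-\psi_p(r)p$, gives $\langle r,p\rangle=N_p\psi_p(r)$. Distinct minimal idempotents have product zero and are therefore orthogonal. Let $W_0$ be the orthogonal complement of all minimal idempotents, and let $\partial$ be the orthogonal projection onto $W_0$. Then
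$$r=\sum_p\psi_p(r)p+\partial r,$$
and (4.1) is Parseval's identity.

Every $y\in W_0$ is annihilated by all idempotents. By Lemma 4.3 it is quasi-nilpotent, so $y^2=0$ by Lemma 4.2(a). By polarization, all products in $W_0$ vanish. Consequently $rs=\sum_p\psi_p(r)\psi_p(s)p$, and $\partial(rs)=0$. ∎

## 5 Derivation of the product formula

We prove Theorem 2.4 by applying Theorem 4.1 to the forms of Proposition 3.2.

### 5.1 The exponents

Let $X$ take the values $\pm x$ on a two-point space with uniform $P_0$. Then $P_0^X=P_0+\tanh(x)\mu$ for a fixed signed measure $\mu$. By Definition 2.1, $D(P_0|P_0^X,P_0^X)\to0$ as $x\to0$. In particular, $\tau_x(\zeta):=\tanh(x\zeta)$ belongs to $\mathcal A_0$ for small $x$.

Lemma 3.1 with $M=K=1$ and $\eta=\delta_X$ gives $L(w)=\lambda(w\,\tau_x\otimes\tau_x)$. Hence
$$
0\le Q(\tau_x\otimes\tau_x)\le L(1)-1=D(P_0|P_0^X,P_0^X)\longrightarrow0. \tag{5.1}
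$$
By (4.1), $\psi_p(\tau_x)\to0$ and $\partial\tau_x\to0$. This is the only use of the local expansion of $D$ in the proof.

Extend $\psi=\psi_p$ to $\mathcal A$ by $\psi(1)=1$. Then extend it to the algebra of quotients $r/s$ with $r,s\in\mathcal A$ and $\psi(s)\ne0$. Write $e_x(\zeta):=e^{x\zeta}$. For small $x$, this algebra contains
$$e_{2x}=\frac{1+\tau_x}{1-\tau_x},$$
and $\psi(e_{2x})\to1$ as $x\to0$. Taking powers, it contains every $e_x$. The map $x\mapsto\psi(e_x)$ is multiplicative and continuous at zero, so $\psi(e_x)=e^{xz_p}$ for some $z_p\in\mathbb C$.

For $r=\hat q/\hat a\in\mathcal A$, it follows that $\psi(r)\hat a(z_p)=\hat q(z_p)$. Choosing a point mass for $q$ shows that $\hat a(z_p)\ne0$ for all $a\in\mathcal S$. Thus $\psi_p(r)=r(z_p)$. Since $\psi_p$ is non-zero on $\mathcal A_0$, we have $z_p\ne0$.

Similarly, set $\partial1:=0$. Then $\partial(rs)=r(0)\partial s+s(0)\partial r$ on $\mathcal A$, and the quotient rule extends $\partial$ to all $r/s$ with $s(0)\ne0$. The map $x\mapsto\partial e_x$ is additive, and $\partial e_{2x}=2\partial\tau_x\to0$. Hence $\partial e_x=xy_0$ for a fixed vector $y_0$, and so $\partial r=r'(0)y_0$ on $\mathcal A$. Put $\gamma:=\|y_0\|^2$.

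By (5.1), there is $x_1>0$ such that
$$\sum_pN_p|\tanh(xz_p)|^2\le1/4\qquad\text{for }0\le x\le x_1.$$
By continuity in $x$, we have $xz_p=\operatorname{artanh}(\tanh(xz_p))$ on this interval, with the principal branch. As $|\operatorname{artanh}y|\le2|y|$ for $|y|\le1/2$, we obtain $\sum_pN_p|z_p|^2\le x_1^{-2}$.

Let $\mathbf z=\{z_i\}$ list each $z_p$ with multiplicity $N_p$. Then (4.1) becomes
$$
Q(u)=\sum_iu(z_i,\bar z_i)+\gamma\,u_{\zeta\omega}(0,0),\qquad u\in\mathcal B, \tag{5.2}
$$
where the subscripts denote partial derivatives and the sum converges absolutely. Define
$$\lambda^*(u):=\exp\big(\gamma u_{\zeta\omega}(0,0)\big)\prod_i\big(1+u(z_i,\bar z_i)\big).$$
Every $u\in\mathcal B$ vanishes on both axes, so $(u^n)_{\zeta\omega}(0,0)=0$ for $n\ge2$. Inserting (5.2) into (4.2) gives
$$\lambda(tu)=\lambda^*(tu)\qquad\text{for each }u\in\mathcal B\text{ and all small }t. \tag{5.3}$$

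### 5.2 From the local to the global formula

For random variables $X,Y$ with joint law $\pi\in\Pi$, set
$$d(X,Y):=\lambda(u_\pi)-\lambda^*(u_\pi).$$
We show that $d=0$.

Given $X_1,\dots,X_M$ with laws in $\mathcal S$, apply Lemma 3.1 with $K=1$ and $\eta_i=\delta_{X_i}$. Then $L(t)=[\lambda(tu_{\mathcal L(X_i,X_j)})]_{i,j}$. This is a power series on $[0,1)$, and $t\mapsto\lambda^*(tu)$ is entire. So (5.3) holds for all $u=u_\pi$ and all $t\in[0,1)$. Letting $t\uparrow1$ in $L(1)\succeq L(t)$ shows that
$$[d(X_i,X_j)]_{i,j}\succeq0 .$$

Suppose that $\pi$, with marginals $a,b$, charges every point of $\operatorname{supp}a\times\operatorname{supp}b$. Then $\pi=(1-t)\,a\otimes b+t\pi'$ for some $t<1$ and some law $\pi'$ with the same marginals. Since $u_\pi=tu_{\pi'}$, we get $d(X,Y)=0$ for such $\pi$.

Now let $X,X'$ be independent with law $a\in\mathcal S$, and put $Z:=X+X'$. Given $Z$, draw $X_1,\dots,X_m$ independently from the conditional law of $X$ given $Z$. We have $\mathcal L(Z,X_j)=\mathcal L(X,X)*(a\otimes\delta_0)$, and convolution with a product law does not change $u_\pi$. Hence
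$$d(Z,X_j)=d(X,X)=d(X_j,X_j).$$
For $j\ne k$ and $x,x'\in\operatorname{supp}a$, the event $\{Z=x+x',X_j=x,X_k=x'\}$ has positive probability. Therefore $d(X_j,X_k)=0$. The Cauchy–Schwarz inequality for $d$ now gives
$$\big(m\,d(X,X)\big)^2\le d(Z,Z)\cdot m\,d(X,X).$$
Letting $m\to\infty$ yields $d(X,X)=0$. A positive semi-definite kernel with zero diagonal vanishes, so $d=0$.

For an admissible triple, take $\pi=\mathcal L(\log f_1,\log f_2)$ under $P_0$. Then $u_\pi(z_i,\bar z_i)=R_{z_i}$, with non-zero denominator, and $(u_\pi)_{\zeta\omega}(0,0)=V_{\log}$. Thus $D$ is given by (2.1).

### 5.3 Uniqueness and conjugation symmetry

Any parameter that represents $D$ satisfies (5.2), as one sees by differentiating $\lambda(tu)$ at $t=0$. Consider the finite, compactly supported measure
$$\mathfrak m:=\gamma\delta_0+\sum_i|z_i|^2\delta_{z_i}.$$
By (5.2) and dominated convergence, for all integers $j,k\ge0$,
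$$
\int z^j\bar z^k\,d\mathfrak m(z)=\lim_{x\to0}x^{-j-k-2}\,Q(\tau_x^{j+1}\otimes\tau_x^{k+1}). \tag{5.4}
$$
By the Stone–Weierstrass theorem, these moments determine $\mathfrak m$, and hence $(\gamma,\mathbf z)$. The right side is symmetric in $j$ and $k$, so the multiset constructed in Section 5.1 is invariant under conjugation. This proves Theorem 2.4. ∎

## 6 A fact about absolutely monotone functions

The following is a multivariate form of Bernstein's theorem [2]. We include the short proof because we need it without any continuity assumption. Write $\Delta_hL(w):=L(w+h)-L(w)$.

**Lemma 6.1.** *Let $L$ map $[0,\delta]^K$ to the symmetric $M\times M$ matrices. Suppose that $L$ and all its iterated forward differences in coordinate directions are positive semi-definite wherever defined. Then $L(w)=\sum_{\mathbf j}B_{\mathbf j}w^{\mathbf j}$ on $[0,\delta)^K$, with all $B_{\mathbf j}\succeq0$.*

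*Proof.* We may take $\delta=1$. For $\mathbf j\in\{0,\dots,n\}^K$, put
$$B_{\mathbf j,n}:=\prod_k\binom n{j_k}\ \Delta_{\mathbf e_1/n}^{j_1}\cdots\Delta_{\mathbf e_K/n}^{j_K}L(0)\succeq0 .$$
If all $nw_k$ are integers, Newton's formula reads
$$L(w)=\sum_{\mathbf j}B_{\mathbf j,n}\prod_k\binom{nw_k}{j_k}\Big/\binom n{j_k}.$$
In particular, $\sum_{\mathbf j}B_{\mathbf j,n}=L(1,\dots,1)$. Along a subsequence of the factorials $n=m!$, every $B_{\mathbf j,n}$ therefore converges to some $B_{\mathbf j}\succeq0$.

The product of binomial ratios lies in $[0,w^{\mathbf j}]$ and tends to $w^{\mathbf j}$. Dominated convergence proves the claim for rational $w\in[0,1)^K$. It extends to all $w\in[0,1)^K$ because $L$ is monotone and the series is continuous. ∎

## 7 Conclusion

On finite sample spaces, invariance, positive semi-definiteness and tensorization force a codivergence to be built from power functions and the logarithm. The family $R_\alpha$ thus supplies the elementary factors of all real-valued solutions, and the covariance of log-likelihood ratios is the only additive solution up to scaling.

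Two questions remain open here. One is which further solutions exist on infinite sample spaces without the approximation property of Section 2.3. The other is the classification when (T) is replaced by an unspecified composition rule, as is done for $f$-divergences in [6].

## Appendix A Proofs

### A.1 Proof of Proposition 2.3

For a fixed triple, $R_z=O(|z|^2)$ as $z\to0$. The product (2.1) therefore converges absolutely when no denominator vanishes. We have
$$\overline{R_z(P_0|P_1,P_2)}=R_{\bar z}(P_0|P_1,P_2)=R_z(P_0|P_2,P_1),$$
so the product is real and symmetric in $P_1,P_2$. Clearly $D_{\gamma,\mathbf z}(P_0|P_0,P_0)=0$. Property (I) holds because (2.1) depends only on the law of $(f_1,f_2)$ under $P_0$. Property (T) holds factor by factor.

The matrix $[R_z(P_0|P_j,P_k)]_{j,k}$ is the Gram matrix of the functions $f_j^z/E_{P_0}[f_j^z]-1$ in $L^2(P_0)$. The matrix of $V_{\log}$ is a covariance matrix. Expanding (2.1) and applying the Schur product theorem gives (G), and in particular non-negativity on the diagonal.

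Finally, let $f_1=1+th$ and $f_2=1+sg$ with $h,g$ centered. Uniformly for $z$ in a bounded set, $f_1^z-1=zt(h+O(t))$, and similarly for $f_2$. For small $s,t$, no denominator vanishes, and uniformly in $i$,
$$R_{z_i}=|z_i|^2\,ts\,\big(E_{P_0}[hg]+O(|t|+|s|)\big).$$
The same expansion without the factor $|z_i|^2$ holds for $V_{\log}$. Inserting these into (2.1) gives the required bilinear expansion. ∎

### A.2 Proofs of Corollaries 2.5 and 2.6

If all $z_i$ are real, all denominators in (2.1) are positive. Conversely, suppose that some $z_i$ is not real. Choose $x\in\mathbb R$ such that $e^{xz_i}$ is a negative real number. Then $E_{P_0}[e^{z_iX}]=0$ for a suitable random variable $X$ with values in $\{0,x\}$, and $D_{\gamma,\mathbf z}(P_0|P_0^X,P_0^X)=+\infty$. Together with Proposition 2.3 and Theorem 2.4, this proves Corollary 2.5.

Let $D$ be as in Corollary 2.6. For every $c>0$, the function $e^{cD}-1$ is a codivergence with the same admissible triples. It satisfies (I) and (T), and (G) follows from the Schur product theorem.

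Its functional $Q$ is $c$ times the one for $c=1$. By (5.4), the associated measures satisfy $\mathfrak m_c=c\,\mathfrak m_1$. For $z\ne0$, the number $c\,\mathfrak m_1(\{z\})/|z|^2$ is therefore an integer for every $c>0$, so it is zero. Hence $e^D=\exp(\gamma V_{\log})$ on all admissible triples. ∎
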